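# Loss of Controllability on a Prescribed Compact Set of Speeds for Wave Equations with a Transmission Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study waves in a convex planar domain containing a convex inclusion, both with smooth boundaries of positive curvature. The speed $c_2$ in the inclusion exceeds the speed $c_1$ outside, and the control acts on an arc $\Gamma(x_0)$ of multiplier type. For every compact set $K\subset(1,\infty)$, we construct such a geometry for which exact controllability fails in every time if and only if $c_2/c_1\in K$. In these examples no ray is trapped by total reflection, whatever the speeds. We also prove that every geometry of this class is controllable when $c_2/c_1>1$ is close enough to $1$.

## 1 Introduction

### 1.1 Statement of the problem

Let $\Omega$ and $\Omega_2$ be bounded convex domains of $\mathbb R^2$ with $C^\infty$ boundaries of positive curvature and outward normals $n$ and $n_2$. Assume $\overline\Omega_2\subset\Omega$ and put $\Omega_1=\Omega\setminus\overline\Omega_2$. After rescaling time, the speeds are $c_1=1$ and $c_2=c>1$. We consider

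$$
\begin{cases}
(\partial_t^2-c_i^2\Delta)u^i=0 & \text{in }(0,T)\times\Omega_i,\ i=1,2,\\
u^1=u^2,\quad c_1^2\partial_{n_2}u^1=c_2^2\partial_{n_2}u^2 & \text{on }(0,T)\times\partial\Omega_2,\\
u^1=0 & \text{on }(0,T)\times\partial\Omega,
\end{cases}\tag{1.1}
$$

with data in $H_0^1(\Omega)\times L^2(\Omega)$ and conserved energy $E=\sum_i\int_{\Omega_i}|\partial_tu^i|^2+c_i^2|\nabla u^i|^2$. For $x_0\notin\overline\Omega$, let

$$\Gamma=\Gamma(x_0)=\{x\in\partial\Omega:(x-x_0)\cdot n(x)>0\},\qquad \Sigma=\partial\Omega\setminus\Gamma .$$

We call $(\Omega,\Omega_2,x_0)$ a *configuration*.

**Definition 1.1.** System (1.1) is *observable* if there are $T,C>0$ such that all its solutions satisfy
$$E\le C\int_0^T\!\!\int_\Gamma|\partial_nu^1|^2\,ds\,dt .$$
For a given configuration, $\mathcal N$ denotes the set of speeds $c>1$ for which (1.1) is not observable.

By duality, $c\notin\mathcal N$ if and only if the system is exactly controllable in some time, in $L^2\times H^{-1}$, by $L^2$ Dirichlet controls on $\Gamma$. We ask which sets $\mathcal N$ can occur.

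### 1.2 The problematic

Gagnon [6] gave a geometric condition, called uniformly escaping geometry, under which $\mathcal N$ is empty. Its purpose is to drive the rays of $\Omega_1$ out of the unobserved region. The exceptions are the rays running along a common normal of the two boundaries, which enter $\Omega_2$ for every $c$.

Without that condition, the obstruction exhibited in [6, Figure 13] is a ray that avoids $\Gamma$ and is totally reflected by $\Omega_2$. Such a ray stays totally reflected when $c$ increases. One might therefore hope that $\mathcal N$ is empty when there is no such ray, and is a half-line otherwise. The possibility that transmitted rays cause further difficulties is raised in [6, Section 1.4], without an example.

We use a different obstruction. Let a ray cross the interface with angles $\theta_1,\theta_2$ to the normal, and put $p=\sin\theta_1=c^{-1}\sin\theta_2$. The reflection coefficient is $\pm(Z_1-Z_2)/(Z_1+Z_2)$, where

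$$Z_i(p)=c_i^2\zeta_i(p),\qquad \zeta_i(p)=(c_i^{-2}-p^2)^{1/2}.$$

It vanishes exactly when $p^2=1/(1+c^2)$, that is, when $|\theta_1|$ is the *Brewster angle*

$$\theta_B(c)=\arctan(1/c)\in(0,\pi/4).$$

In that case $|\theta_2|=\pi/2-\theta_B$. A periodic ray that always crosses at this angle loses no energy at leading order. Whether such a ray exists depends on the exact value of $c$. The main difficulty is to create these rays for the prescribed speeds while excluding every other obstruction at every speed, including those due to interference.

### 1.3 Notations

We write $e(\psi)=(\cos\psi,\sin\psi)$, $x\wedge\xi=x_1\xi_2-x_2\xi_1$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The oriented line through $x$ with direction $\psi$ has *momentum* $x\wedge e(\psi)$.

A function $H\in C^\infty(\mathbb T)$ with $H+H''>0$ is the support function of a smooth domain of positive curvature. Its boundary point with normal $e(\alpha)$ is $y(\alpha)=H(\alpha)e(\alpha)+H'(\alpha)e(\alpha+\pi/2)$. Reflection at this point changes a direction $\psi$ into $\pi+2\alpha-\psi$. The momenta $p,p'$ before and after reflection satisfy

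$$p+p'=2H(\alpha)\sin(\psi-\alpha),\qquad p'-p=2H'(\alpha)\cos(\psi-\alpha).\tag{1.2}$$

Suppose $\Omega_2=B(0,\varepsilon)$ and let $(\beta,\theta)\in\mathbb T\times[-\pi/2,\pi/2]$. We use two half-rays of $\Omega_1$, both of momentum $\varepsilon\sin\theta$:

- the *outgoing half-ray* $(\beta,\theta)$ leaves $\varepsilon e(\beta)$ with direction $\beta+\theta$;
- the *incoming half-ray* $(\beta,\theta)$ reaches $\varepsilon e(\beta)$ with direction $\pi+\beta-\theta$.

We call $\theta$ their *angle*. Their *bearings* are $\omega=\beta+\theta$ and $\omega=\beta-\theta$ respectively. If $|\theta|=\theta_B$, transmission through the disc turns the incoming half-ray $(\beta,\theta)$ into the outgoing half-ray $(\beta+2\theta,\theta)$. This adds $4\theta$ to the bearing.

### 1.4 Strategy of the proof and statement of the main results

We place a small disc at one focus of two confocal ellipses, and take an arc of each ellipse as part of $\Sigma$. The two arcs send a whole family of rays from that focus back to itself. We deform one arc, by solving a differential equation, so that a ray at the angle $\theta_B(c)$ closes up exactly when $c\in K$. A classification of all rays that return to the disc then shows that a sequence of unobserved waves must contain one of these closed rays.

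**Theorem 1.2.** *For every compact set $K\subset(1,\infty)$ there is a configuration, with $\Omega_2$ a disc, such that*
$$\mathcal N=K .$$
*Moreover, the only complete billiard trajectory of $\Omega_1$ that avoids $\Gamma$ runs along a common normal of $\partial\Omega$ and $\partial\Omega_2$. In particular, no ray is trapped by total reflection for any $c>1$.*

Observability can thus fail at a single speed, or exactly on a Cantor set of speeds. This limits possible improvements of [6] in two ways. The uniformly escaping condition cannot be weakened to the requirement that only common normals be trapped. Also, no criterion that is monotone in $c$, or that selects finitely many intervals of speeds, can be necessary and sufficient for all configurations.

The requirement that $K$ stay away from $1$ cannot be removed.

**Theorem 1.3.** *For every configuration there is $c_*>1$ such that $\mathcal N\cap(1,c_*)=\emptyset$.*

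**Corollary 1.4.** *A bounded, relatively closed subset of $(1,\infty)$ is the set $\mathcal N$ of some configuration if and only if it does not accumulate at $1$.*

### 1.5 State of the art

Without an interface, observability is governed by the geometric control condition [1], which $\Gamma(x_0)$ satisfies [13]. With an interface, the multiplier method of Lions [10, Chapter 6] requires $(x-x_0)\cdot n_2\ge0$ on $\partial\Omega_2$. So does its recent extension to rough coefficients by Ervedoza, Imba, Mercado and Osses [5]. This sign condition never holds when $x_0\notin\overline\Omega$. Carleman estimates for convex interfaces are proved in [2, 3].

The closest work is [6]; our references to it follow the numbering of the arXiv version. Macià and Zuazua [11] used Gaussian beams to obtain non-observability from total reflection. We know of no earlier example in which $\mathcal N$ is nonempty and bounded.

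Measures at boundaries and interfaces were analysed by Gérard and Leichtnam [8], Miller [12], and Burq and Lebeau [4]. The idea of propagating information from two half-rays at the interface to the other two is taken from [4, 6]. The use of the Brewster angle to avoid losses is classical in laser cavities.

### 1.6 Structure of the paper

Section 2 reduces the problem to statements about rays. Theorem 1.2 is proved in Section 3 and Theorem 1.3 in Section 4.

## 2 Defect measures and the propagation results

### 2.1 Semiclassical defect measures

Let $\sigma=c_i^2$ on $\Omega_i$, and let $A=-\operatorname{div}(\sigma\nabla)$ with the Dirichlet condition. Functions in $D(A)$ are $H^2$ in each $\Omega_i$ and satisfy the transmission conditions. The usual hidden regularity estimate for $\partial_nu$ holds, also with an $L^2$ source term, since its proof uses a multiplier supported near $\partial\Omega$.

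**Lemma 2.1.** *If $c\in\mathcal N$, there are a sequence $h\to0$ and functions $u=u_h\in D(A)$ such that*
$$\|u\|_{L^2(\Omega)}=1,\qquad\|(h^2A-1)u\|_{L^2(\Omega)}=o(h),\qquad\|h\partial_nu\|_{L^2(\Gamma)}\to0.\tag{2.1}$$

**Proof.** We use the wave packet criterion of [15], valid for skew-adjoint generators with compact resolvent and admissible observations. Here it says that (1.1) is observable if, for some $\delta>0$, the inequality $\|\partial_nu\|_{L^2(\Gamma)}\ge\delta\|A^{1/2}u\|$ holds on every spectral subspace of $A^{1/2}$ associated with an interval of length $\delta$.

If $c\in\mathcal N$, we obtain normalized functions violating this with $\delta\to0$. If their frequencies $h^{-1}$ are unbounded, (2.1) follows. Otherwise a subsequence converges to an eigenfunction with zero Cauchy data on $\Gamma$. This eigenfunction vanishes by Holmgren's theorem, applied in $\Omega_1$ and then in $\Omega_2$, which is a contradiction. $\square$

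We extract subsequences without further mention. Let $\mu$ be a semiclassical measure of $u$ on $T^*(\Omega_1\cup\Omega_2)$. Over $\Omega_i$ it is carried by $|\xi|=1/c_i$ and is invariant under $(x,\xi)\mapsto(x+t\xi,\xi)$.

Consider a component of $\partial\Omega_i$, with counterclockwise arclength $s$, tangent $\tau$, and normal $\mathbf n=n$ or $n_2$. For $|p|<1/c_i$, two half-rays of $\Omega_i$ have the endpoint $s$ and the covectors $p\tau\pm\zeta_i(p)\mathbf n$. On each of these two families, invariance gives $\mu=\nu_i^\pm(ds\,dp)\otimes dt$. Let $U$ and $V$ be the traces of $u^i$ and $c_i^2hD_{\mathbf n}u^i$, where $D=-\mathrm i\partial$. At the interface, they are the same for $i=1,2$.

We use the following standard description of transversal rays [4, 8, 12]; see also [7, Section 2].

**Lemma 2.2.** *For real $q\in C_c^\infty(-1/c_i,1/c_i)$, the sequences $q(hD_s)U$ and $q(hD_s)V$ are bounded in $L^2$. The semiclassical measure of*
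$$q(hD_s)\big(V\pm Z_i(hD_s)U\big)$$
*is $4c_i^4\zeta_i\,q^2\nu_i^\pm$.*

No boundary condition is involved in this lemma. For $|p|<1/c_i$ the Helmholtz operator factorizes into two first-order hyperbolic operators in the normal variable. To leading order, the two combinations above are the corresponding Cauchy data. The energy estimate bounds them, and Egorov's theorem transports their measures.

Rays tangent to the interface will be handled with the Rellich identity. Put

$$Q=\sigma\operatorname{Re}(h\nabla u\otimes h\nabla\bar u)+\tfrac12\big(|u|^2-\sigma|h\nabla u|^2\big)\mathrm{Id}\quad\text{in }\Omega,$$
$$f=\tfrac12(c^2-1)\big(|h\partial_sU|^2+c^{-2}|V|^2\big)\ge0\quad\text{on }\partial\Omega_2 .$$

Note that $\operatorname{tr}Q=|u|^2$.

**Lemma 2.3.** *For every smooth vector field $X$ on $\overline\Omega$,*
$$\int_\Omega Q:\nabla X+\int_{\partial\Omega_2}f\,X\cdot n_2=\frac12\int_{\partial\Omega}|h\partial_nu|^2X\cdot n+o(1).\tag{2.2}$$
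*Moreover, $Q$ and $f$ converge weakly to measures $Q_\infty$ on $\Omega$ and $f_\infty\ge0$ on $\partial\Omega_2$. The measure $Q_\infty$ is positive semidefinite, and equals $\int\sigma\,\xi\otimes\xi\,\mu(\cdot,d\xi)$ off the interface.*

**Proof.** In each $\Omega_i$, we have $\operatorname{div}Q=\operatorname{Re}\big((\sigma h^2\Delta u+u)\nabla\bar u\big)$, which tends to $0$ in $L^1$. The transmission conditions give $(Q|_{\Omega_2}-Q|_{\Omega_1})n_2=-fn_2$. On $\partial\Omega$ we have $Qn=\frac12|h\partial_nu|^2n$. Integration by parts gives (2.2).

The tensor $Q$ is bounded in $L^1$. Taking $X$ compactly supported and equal to $n_2$ on the interface shows that $f$ is too. Finally, multiplying the equation by $\chi\bar u$, with $\chi\in C_c^\infty(\Omega)$, shows that $|u|^2-\sigma|h\nabla u|^2\to0$ weakly in $\Omega$. The assertions on $Q_\infty$ follow. $\square$

Lemmas 2.2 and 2.3 remain valid if $c$ depends on $h$ and tends to $1$. For Lemma 2.2, one uses $ch$ as the semiclassical parameter in $\Omega_2$.

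### 2.2 Propagation at a circular interface

Given sets $S^\pm\subset\mathbb T\times[-\pi/2,\pi/2]$, we regard $S^+$ as a set of outgoing half-rays and $S^-$ as a set of incoming ones. We write $S^\pm_\theta=\{\beta:(\beta,\theta)\in S^\pm\}$ and $S_\theta=S_\theta^+\cup S_\theta^-$.

**Proposition 2.4.** *Let $\Omega_2=B(0,\varepsilon)$. Assume that $\overline B(0,4\varepsilon)$ lies in $\Omega$ and is disjoint from the convex hull of $\Sigma$. If $c\in\mathcal N$, there are compact sets $S^\pm$, not both empty, with the following properties.*

1. *The billiard trajectory of $\Omega_1$ issued from a half-ray of $S^+$ does not meet $\Gamma$ as long as it has not touched $\partial\Omega_2$ again. If it touches $\partial\Omega_2$, it does so along a half-ray of $S^-$. The same holds backward in time, with $S^+$ and $S^-$ exchanged.*
2. *If $S_\theta\ne\emptyset$ and $c|\sin\theta|<1$, then $S_\theta$ contains two points that differ by $\Delta_\theta=\pi-2\arcsin(c\sin\theta)$.*
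3. *If $S_\theta\neq\emptyset$, then at least one of the following holds:*
$$\text{(a) } S_\theta^+\cap S_\theta^-\ne\emptyset;\qquad\qquad\text{(b) } |\theta|=\theta_B(c)\ \text{ and }\ S_\theta^+=S_\theta^-+2\theta .$$

**Proof.** By scaling we take $\varepsilon=1$, so that $s=\beta$ and $p=\sin\theta=x\wedge\xi$. Let $u$ satisfy (2.1). Let $S^+$ and $S^-$ consist of the outgoing and incoming half-rays contained in $\operatorname{supp}\mu$. The decomposition $\mu=\nu_1^\pm\otimes dt$ in the open set $\Omega_1$ extends to the tangent half-rays $|p|=1$, and $S^\pm$ is the support of $\nu_1^\pm$.

*Property 1.* Every chord meets $\partial\Omega$ transversally, and $U=0$ there. By Lemma 2.2, the incident and reflected measures on $\partial\Omega$ are equal, and they vanish over $\Gamma$. This proves property 1.

It also follows that a chord of $\Omega_1$ which lies in $\operatorname{supp}\mu$ and meets $B(0,4)$ has one end on $\partial\Omega_2$ and the other on $\Sigma$. Since a line strictly separates the disc from $\Sigma$, all bearings in $S^\pm$ lie in a closed arc of length less than $\pi$.

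*Non-emptiness.* If $S^+$ and $S^-$ were empty, $\mu$ would vanish over $2\le|x|\le3$. Take $X=x$ for $|x|\le2$ and $X=x-x_0$ for $|x|\ge3$. The left side of (2.2) is then at least $1+o(1)$, while the right side is at most $o(1)$. This is a contradiction.

*Property 2.* Let $|p|<1/c$. Each of the pairs $V\pm Z_1U$ and $V\pm Z_2U$ determines $(U,V)$. By Lemma 2.2, $\beta\in S_\theta$ if and only if one of the two half-rays of $\Omega_2$ at $(\beta,p)$ lies in $\operatorname{supp}\mu$. A chord of the disc that starts at $(\beta,p)$ ends at $(\beta+\Delta_\theta,p)$. This gives property 2.

*Property 3.* Suppose that (a) fails at $\theta$. By compactness it also fails at all nearby angles. We distinguish three cases.

**Case 1: $c|\sin\theta|<1$ and $|\theta|\neq\theta_B$.** Any two of the four forms $V\pm Z_iU$ are independent. Hence, if two of the four half-rays at $(\beta,p)$ are outside $\operatorname{supp}\mu$, all four are. At $\beta\in S_\theta$, exactly one of the two half-rays of $\Omega_1$ is in the support, so both half-rays of $\Omega_2$ are.

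Thus $S_\theta$ is invariant under rotation by $\pi-2\arcsin(c|\sin\theta|)$, a number in $(0,\pi-2|\theta|]$. The restriction on bearings shows that $S_\theta$ misses an arc longer than $\pi-2|\theta|$. Therefore $S_\theta=\emptyset$.

**Case 2: $|\theta|=\theta_B$.** By Case 1, $S_{\theta'}=\emptyset$ for $\theta'\neq\theta$ close to $\theta$. Near $p=\sin\theta$, the measures of $U$ and $V$ are therefore carried by $\{p=\sin\theta\}$, where $Z_1=Z_2$. By Lemma 2.2, $\nu_1^\pm$ and $\nu_2^\pm$ have the same support there. The chords of the disc carry $\nu_2^-$ to $\nu_2^+$, and $\Delta_\theta=2\theta$ modulo $2\pi$. This gives (b).

**Case 3: $c|\sin\theta|\ge1$.** Choose a closed interval $J$ centred at $\sin\theta$ that avoids $0$ and $\pm\sin\theta_B$. Take it so short that the compact sets
$$P^\pm=\bigcup_{\sin\theta'\in J}S^\pm_{\theta'}$$
are disjoint. By Case 1 and the proof of property 2, no chord of $\Omega_2$ with $p\in J$ lies in $\operatorname{supp}\mu$.

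Let $q$ be real, smooth and supported in $J$, with $q(\sin\theta)=1$. In $B(0,4)$ put $v=q(hD_\beta)u$, where $\beta$ is the polar angle. This multiplier is an average of rotations. Hence $v$ satisfies the transmission conditions and the equation in (2.1), and its measure is $q(x\wedge\xi)^2\mu$.

Lemma 2.3 applies to $v$ for fields compactly supported in $B(0,4)$. The tensor $Q_\infty$ of $v$ is the sum of a part carried by half-rays of $\Omega_1$ and a positive semidefinite measure $M$ on the circle. Integrating along the half-rays, whose directions are $\xi^\pm=p\tau\pm\zeta_1n_2$, we obtain

$$\int\nabla X:dM+\int X\cdot n_2\,df_\infty=\int X\cdot\xi^+q^2d\nu_1^+-\int X\cdot\xi^-q^2d\nu_1^- .$$

Fields that vanish on the circle give $Mn_2=0$. So $M=m\,\tau\otimes\tau$ with $m\ge0$. For $X=\chi_1(\beta)n_2+\chi_2(\beta)\tau$, the identity becomes

$$\int(\chi_1+\chi_2')\,dm+\int\chi_1\,df_\infty=\int\chi_1\zeta_1q^2\,d(\nu_1^++\nu_1^-)+\int\chi_2\,p\,q^2\,d(\nu_1^+-\nu_1^-).$$

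Take first $\chi_2=0$. Since $m$ and $f_\infty$ are nonnegative, $m$ is supported in $P^+\cup P^-$. Take next $\chi_1=0$, with $\chi_2=1$ near $P^+$ and $\chi_2=0$ near $P^-$. Then $\int pq^2d\nu_1^+=0$, so $q^2\nu_1^+=0$. In the same way $q^2\nu_1^-=0$. Hence $S_\theta=\emptyset$. $\square$

### 2.3 Periodic rays at the Brewster angle

**Lemma 2.5.** *Suppose that a periodic ray is reflected transversally at interior points of $\Sigma$, meets $\partial\Omega$ nowhere else, and is transmitted at the Brewster angle whenever it meets $\partial\Omega_2$. Then $c\in\mathcal N$.*

**Proof.** Fix $T$. After shifting time and enlarging $T$, we may assume that the ray $x(t)$ is away from the boundaries at $t=0$ and $t=T$.

We use Gaussian beams $h^{1/2}ae^{\mathrm i\Psi/h}$, constructed as in [11, 14]. Along a segment of the ray, $\Psi=0$ and $d\Psi=-dt+\xi\cdot dx$. Nearby, $\operatorname{Im}\Psi\ge C^{-1}|x-x(t)|^2$. The eikonal and transport equations hold up to $O(|x-x(t)|^3)$ and $O(|x-x(t)|)$ respectively. Such a beam solves the wave equation up to $O(h^{1/2})$ in $L^2$. Its energy has a positive limit if $a\ne0$ on the ray.

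At a transversal point of a boundary, there are reflected and transmitted phases whose restrictions to the space-time boundary agree with the incident phase to second order. Modifying them by $O(|x-x(t)|^3)$, we make the restrictions agree exactly.

Start with an amplitude supported in a thin tube around the first segment. On $\partial\Omega$, give the reflected beam the amplitude $-a$. When the ray passes from $\Omega_i$ to $\Omega_j$, define the reflected and transmitted amplitudes on the interface by

$$a+a_r=a_t,\qquad c_i^2(a\,\partial_{n_2}\Psi+a_r\partial_{n_2}\Psi_r)=c_j^2a_t\,\partial_{n_2}\Psi_t .$$

At the crossing point this system has determinant $\pm(Z_1+Z_2)\ne0$, and it gives $a_r=0$ because $Z_1=Z_2$. We can therefore extend $a_r$ so that it vanishes on the reflected ray and is supported near the crossing point. Its transport equation then holds to the required order.

The sum of these finitely many beams vanishes on $\partial\Omega$ and near $\Gamma$, and is continuous across the interface. Its conormal derivative jumps by terms $h^{1/2}be^{\mathrm i\Psi/h}$, with $b$ smooth and independent of $h$. On $(0,T)\times\partial\Omega_2$ these terms are $O(h)$ in $L^2$ and $O(1)$ in $H^1$, hence $O(h^{1/2})$ in $H^{1/2}$. By the trace theorem, we can remove the jump with a corrector that has zero trace, is supported near the interface, and is $O(h^{1/2})$ in $H^2((0,T)\times\Omega_1)$.

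The resulting function $W_h$ satisfies all the boundary and transmission conditions and vanishes near $\Gamma$. Its initial energy has a positive limit, and $(\partial_t^2+A)W_h=O(h^{1/2})$ in $L^2$. By hidden regularity, the exact solution with the same initial data has normal derivative $O(h^{1/2})$ in $L^2((0,T)\times\Gamma)$. Observability in time $T$ fails. $\square$

**Remark 2.6.** At a crossing point of this ray, two of the four half-rays carry no energy in the limit while the other two do. So the use of an arbitrary pair of half-rays, as in [6, Corollary 2.6], requires an exception at the Brewster angle.

## 3 Proof of the loss of observability on a prescribed set of speeds

We prove Theorem 1.2 in six steps. Three small parameters $b_2$, $b_1$ and $\varepsilon$ are chosen, in this order. Constants in $O(\cdot)$ may depend on $b_1$ and $b_2$. None of the choices depends on $c$.

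**Step 1: Two confocal ellipses**

Choose $0<\theta_-<\theta_+<\pi/4$ with $\theta_B(K)\subset(\theta_-,\theta_+)$. For $j=1,2$, consider the ellipse with foci $O=(0,0)$ and $F=(1,0)$ and semi-minor axis $b_j$. Its support function is

$$H_j(\alpha)=\tfrac12\cos\alpha+\big(b_j^2+\tfrac14\cos^2\alpha\big)^{1/2}.$$

Let $y_j(\alpha)$ be its point with normal $e(\alpha)$, and put $\omega_j(\alpha)=\arg y_j(\alpha)$. The focal property says that
$$\arg(y_j(\alpha)-F)=2\alpha-\omega_j(\alpha).$$
Both arguments are odd increasing diffeomorphisms of $[-\pi,\pi]$. Also, $0<\alpha-\omega_j(\alpha)<\pi/2$ for $0<\alpha<\pi$.

Fix $b_2$ so small that

$$\kappa:=\omega_2(\pi/2)=\arctan(2b_2)<\min\{\theta_-,\ \pi/4-\theta_+,\ 1/100\}.$$

Define $\alpha_\pm$ by $\omega_2(\alpha_\pm)=4\theta_\pm$. Since $2\alpha_+-4\theta_+<\pi$, we have $\pi/2<\alpha_-<\alpha_+<\pi-2\kappa$.

For $\alpha\in[3\pi/8,\pi]$, the ray from $y_2(\alpha)$ through $F$ meets the first ellipse beyond $F$ at $y_1(\varphi_*(\alpha))$, where

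$$2\varphi_*-\omega_1(\varphi_*)=2\alpha-\omega_2(\alpha)-\pi .$$

The function $\varphi_*$ is increasing, and $\varphi_*(\pi)=0$. Put

$$\theta_*(\alpha)=\tfrac12\big(\alpha-\varphi_*(\alpha)-\tfrac\pi2\big)=\tfrac14\big(\omega_2(\alpha)-\omega_1(\varphi_*(\alpha))\big).$$

As $b_1\to0$,

$$y_1\to F\quad\text{and}\quad\omega_1\to0\qquad\text{in }C^\infty([-\pi/4,\pi/4]).\tag{3.1}$$

Consequently $\varphi_*\to\alpha-(\pi+\omega_2)/2$ and $\theta_*\to\omega_2/4$. For small $b_1$ we thus have $-\kappa<\varphi_*\le0$ on $[\pi/2,\pi]$, and

$$\theta_B(K)\subset\big(\theta_*(\alpha_-),\theta_*(\alpha_+)\big).\tag{3.2}$$

Set $\varphi_-=\varphi_*(\alpha_-)\in(-\kappa,0)$.

We now join the two ellipses. The argument of the vector $y_2(3\pi/8)-y_1(\pi/8)$ tends to $3\pi/4-\omega_2(3\pi/8)$. For small $b_1$, this vector lies in the open cone spanned by the two tangents $e(5\pi/8)$ and $e(7\pi/8)$. It can therefore be written as
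$$\int_{\pi/8}^{3\pi/8}\rho(\alpha)\,e(\alpha+\pi/2)\,d\alpha,$$
where $\rho>0$ is smooth, equals $H_1+H_1''$ near $\pi/8$, and equals $H_2+H_2''$ near $3\pi/8$. To see this, take a positive function with these germs and small integral, and add suitable positive multiples of two bump functions placed near the ends.

Using $\rho$ as radius of curvature, and reflecting in the horizontal axis, we obtain a smooth domain $\Omega^0$ of positive curvature. It contains $O$ and $F$. Its support function $H^0$ equals $H_1$ for $|\alpha|\le\pi/8$ and $H_2$ for $3\pi/8\le|\alpha|\le\pi$.

**Step 2: Definition of the configuration**

Let $\Omega_2=B(0,\varepsilon)$. The incoming half-ray of angle $\theta$ that comes from $y_1(\varphi)$ has bearing

$$\omega(\varphi,\theta)=\omega_1(\varphi)-\arcsin\frac{\varepsilon\sin\theta}{|y_1(\varphi)|}.\tag{3.3}$$

Before its reflection at $y_1(\varphi)$, it had direction $2\varphi-\omega$. If $\theta$ is the Brewster angle, it leaves the disc with direction $\omega+4\theta$. A reflection with normal $e(\alpha)$ turns the latter direction into the former when

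$$\varphi=\alpha-2\theta-\pi/2.\tag{3.4}$$

Given $(\alpha,\theta)$, define $\varphi$ by (3.4) and $\omega$ by (3.3). Put $p=\varepsilon\sin\theta$, $p'=y_1(\varphi)\wedge e(2\varphi-\omega)$, and

$$G_0(\alpha,\theta)=\frac{p+p'}{2\sin(\omega+4\theta-\alpha)},\qquad G_1(\alpha,\theta)=\frac{p'-p}{2\cos(\omega+4\theta-\alpha)} .$$

By (1.2), a boundary with support function $H$ closes this ray at $y(\alpha)$ if and only if

$$H(\alpha)=G_0(\alpha,\theta)\quad\text{and}\quad H'(\alpha)=G_1(\alpha,\theta).\tag{3.5}$$

Let $I=[2\pi/5,(\alpha_++\pi)/2]$. The functions $G_0$ and $G_1$ are smooth in $(\alpha,\theta,\varepsilon)$ near the curve $\{\alpha\in I,\ \theta=\theta_*(\alpha),\ \varepsilon=0\}$. On that curve, (3.5) holds with $H=H_2$ by the focal property.

For $\varepsilon=0$ and $b_1\to0$, (3.1) shows that $G_0$ converges in $C^1$ near the curve to
$$\tfrac12\big(\cos\alpha+\sin\alpha\cot(\alpha-4\theta)\big).$$
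So $\partial_\theta G_0>0$ there when $b_1$ is small. For small $\varepsilon$ and $z$ near $H_2(\alpha)$, the equation $G_0(\alpha,\theta)=z$ then has a unique solution $\theta=\Theta(\alpha,z)$ near $\theta_*(\alpha)$. It is smooth in $(\alpha,z,\varepsilon)$.

Choose $g\in C^\infty(\mathbb R)$ whose zero set is exactly $\theta_B(K)$, and solve

$$\widetilde H'=G_1\big(\alpha,\Theta(\alpha,\widetilde H)\big)+\varepsilon^2g\big(\Theta(\alpha,\widetilde H)\big),\qquad\widetilde H(\pi/2)=H_2(\pi/2).$$

For $\varepsilon=0$ the solution is $H_2$. For small $\varepsilon$ it therefore exists on $I$, and $\widetilde H=H_2+O(\varepsilon)$ in every $C^k$ norm. Take a cutoff $\chi$ supported in the interior of $I$ and equal to $1$ near $[\pi/2,\alpha_+]$. Let $\Omega$ be the domain with support function

$$H=H^0+\chi(\widetilde H-H_2).$$

It is smooth and has positive curvature. On $[\pi/2,\alpha_+]$, put $\vartheta(\alpha)=\Theta(\alpha,H(\alpha))=\theta_*(\alpha)+O(\varepsilon)$. By construction,

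$$H(\alpha)=G_0(\alpha,\vartheta(\alpha)),\qquad H'(\alpha)=G_1(\alpha,\vartheta(\alpha))+\varepsilon^2g(\vartheta(\alpha)).\tag{3.6}$$

Finally, set
$$\Sigma=y([\varphi_-,\alpha_+]),\qquad\Sigma_1=y([\varphi_-,\pi/8]),\qquad\Sigma_2=y([\pi/2,\alpha_+]).$$
Since $\alpha_+-\varphi_-<\pi$, the tangents at the two ends of $\Sigma$ meet at a point $x_0\notin\overline\Omega$ for which $\Gamma(x_0)=\partial\Omega\setminus\Sigma$.

For $\varepsilon=0$, the arguments of the points of $\Sigma$ lie in $[-\kappa,\pi-4\kappa]$. Hence the convex hull of $\Sigma$ stays at a distance from $O$ that is bounded below as $\varepsilon\to0$. In particular, Proposition 2.4 applies.

**Step 3: The inclusion $K\subset\mathcal N$**

By (3.2), there is a compact interval in $(\alpha_-,\alpha_+)$ on which $\vartheta$ takes every value in $\theta_B(K)$, for all small $\varepsilon$. Given $c\in K$, choose $\alpha$ in this interval with $\vartheta(\alpha)=\theta_B(c)$. Then $g(\vartheta(\alpha))=0$, so (3.6) gives (3.5).

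We obtain a periodic ray which crosses the disc at the Brewster angle and is reflected at $y(\alpha)$ and $y_1(\varphi)$. Here $\varphi=\varphi_*(\alpha)+O(\varepsilon)$ belongs to $(\varphi_-,0)$. Both points are interior to $\Sigma$, and Lemma 2.5 gives $c\in\mathcal N$.

**Step 4: The rays that return to the disc**

**Lemma 3.1.** *Let $\varepsilon$ be small. Suppose that a billiard trajectory leaves the disc and does not meet $\Gamma$ as long as it has not touched the disc again. Then it does return to the disc, and its path is one of the following loops.*

- *Type I: a single reflection, on $\Sigma_1$.*
- *Type II: a reflection at $y(\alpha)\in\Sigma_2$, followed by one at $y_1(\varphi)\in\Sigma_1$, with $\varphi=\varphi_*(\alpha)+O(\varepsilon)$.*
- *The reverse of a loop of type II.*

**Proof.** Let $y(\alpha)\in\Sigma$ be the first point of reflection. If we ignore the disc, the first three chords are uniformly $O(\varepsilon)$-close to those of the billiard ray of $\Omega^0$ that goes from $O$ to the point with normal $e(\alpha)$. We call it the limit ray. A chord that starts on $\Sigma$ and passes within $O(\varepsilon)$ of $O$ cannot end on $\Sigma$. Under our hypothesis, it must therefore touch the disc.

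*Case $\alpha\in[3\pi/8,\alpha_+]$.* The limit ray passes through $F$ and meets $\partial\Omega^0$ in the lower half-plane. This second point is in $\Sigma$ only if $\alpha\ge\alpha_-$, and it is $y_1(\varphi_*(\alpha))$ whenever $\alpha\ge\pi/2$. For small $\varepsilon$ we must therefore have $\alpha>\pi/2$. The third chord of the limit ray passes through $O$, so the loop is of type II.

*Case $\alpha\in[\varphi_-,\varphi_*(\alpha_+)/2]$.* The limit ray passes through $F$, is reflected at $y_2(\varphi_*^{-1}(\alpha))$, and returns to $O$. Since $\varphi_*^{-1}(\alpha)\ge\alpha_->\pi/2$, we obtain the reverse of a loop of type II.

*Case $\alpha\in[\varphi_*(\alpha_+)/2,\pi/8]$.* The second chord of the limit ray passes through $F$ and ends in $\Gamma$. Indeed, for $\alpha<0$ its end has normal angle in $(\alpha_+,\pi)$. For $\alpha\ge0$ its end is seen from $F$ in a direction in $[\pi,5\pi/4]$, whereas $\Sigma$ is seen in directions in $(-2\kappa,\pi)$. By compactness, the actual second chord also ends in $\Gamma$ unless it touches the disc. The loop is of type I.

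*Case $\alpha\in[\pi/8,3\pi/8]$.* We show that this case does not occur. Here $\arg y(\alpha)\in[0,\kappa]$, so the reflected direction is within $O(\varepsilon)$ of $[5\pi/4-\kappa,7\pi/4]$. It makes an angle at most $\pi/4+2\kappa$ with $e_0=e(3\pi/2+\varphi_-)$.

Since $n\cdot e_0\le0$ on $\Sigma$, a reflection on $\Sigma$ cannot increase the angle with $e_0$. All later directions thus lie in $[5\pi/4-3\kappa,7\pi/4+2\kappa]$. The trajectory stays in the cone with vertex $y(\alpha)$ spanned by these directions. This cone misses the disc, because $O$ is seen from $y(\alpha)$ in a direction in $[\pi,\pi+\kappa]$.

The trajectory therefore moves downward forever, with vertical speed bounded below. Billiard trajectories in a smooth table of positive curvature exist for all time [9], so this contradicts the boundedness of $\Omega$. $\square$

**Step 5: Angles and bearings of the loops**

Each loop begins and ends with a half-ray. We say that this half-ray is of the *first kind* if its other end is on $\Sigma_1$, and of the *second kind* if its other end is on $\Sigma_2$. Put $\lambda=\kappa/100$.

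**Lemma 3.2.** *If $b_1$, and then $\varepsilon$, are small enough, the following hold.*

1. *A half-ray of the first kind has bearing $|\omega|\le\lambda$.*
2. *If a loop of type I has angles $\theta,\theta'$ at its ends, both its bearings satisfy $|\omega|\le C\varepsilon(|\theta|+|\theta'|)$, with $C$ independent of $\varepsilon$.*
3. *An outgoing half-ray of the second kind satisfies $\kappa/5\le\theta<\pi/4$ and $|\omega-4\theta|\le\lambda$. An incoming one satisfies the same with $-\theta$ in place of $\theta$.*

**Proof.** The first assertion follows from (3.1) and (3.3).

For the second, let $y_1(\varphi)$ be the point of reflection and $\varphi+\iota$ the incident direction. The two bearings are $\varphi\pm\iota$. On $\Sigma_1$ we have $H_1\ge\cos\varphi$ and $|H_1'|\ge\frac12|\sin\varphi|$. The first formula in (1.2) bounds $|\iota|$, and the second then bounds $|\varphi|$, by a constant times $\varepsilon(|\theta|+|\theta'|)$.

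For the third, take $(\alpha,\varphi)\in[\pi/2,\alpha_+]\times[-2\kappa,2\kappa]$. Continue the chord from $y(\alpha)$ to $y_1(\varphi)$ by reflection at both ends. Let $p_-(\alpha,\varphi)$ be the momentum of the preceding segment and $p_+(\alpha,\varphi)$ that of the following one. For $\varepsilon=0$ and $b_1\to0$, (3.1) gives, in $C^1$,
$$p_-\to0,\qquad p_+\to-\sin(2\varphi-\psi),\qquad\text{where }\psi=2\alpha-\omega_2(\alpha)-\pi\in[-\kappa,0].$$
Given $\eta>0$, we may therefore assume $|\partial_\varphi p_-|\le\eta$ and $|\partial_\varphi p_+|\ge1$.

Let $\bar\varphi=\alpha-2\vartheta(\alpha)-\pi/2$. By (3.6), the two lines of Step 2 associated with $(\alpha,\vartheta(\alpha))$ meet within $O(\varepsilon^2)$ of $y(\alpha)$. Hence
$$p_\pm(\alpha,\bar\varphi)=\varepsilon\sin\vartheta(\alpha)+O(\varepsilon^2).$$

Consider now a loop of type II with parameters $(\alpha,\varphi)$ and outgoing angle $\theta$. It returns to the disc, so $|p_+(\alpha,\varphi)|\le\varepsilon$. It follows that $|\varphi-\bar\varphi|\le3\varepsilon$. Since $p_-(\alpha,\varphi)=\varepsilon\sin\theta$, we get
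$$|\sin\theta-\sin\vartheta(\alpha)|\le3\eta+O(\varepsilon).$$

The outgoing bearing is $\omega_2(\alpha)+O(\varepsilon)$, where $\kappa\le\omega_2(\alpha)<\pi-4\kappa$. Moreover, $4\vartheta-\omega_2$ is uniformly small when $b_1$ and $\varepsilon$ are. Choosing $\eta$ small in terms of $\kappa$ proves the assertion for outgoing half-rays. Reversing a half-ray keeps its bearing and changes the sign of its angle. $\square$

**Step 6: The inclusion $\mathcal N\subset K$**

Let $c\in\mathcal N$, and let $S^\pm$ be given by Proposition 2.4. By Lemma 3.1, every half-ray of $S^\pm$ is an end of a loop whose other end is in $S^\mp$. The conclusions of Proposition 2.4 are preserved if all half-rays are reversed. We first prove:

$(*)$ *If (a) holds at $\theta$, then all half-rays of $S^\pm$ with angle $\theta$ are of the first kind, and $|\theta|\le\lambda$.*

Suppose that one of them is of the second kind. After reversal, $\kappa/5\le\theta<\pi/4$. Every incoming half-ray with this angle is then of the first kind. At a point of $S_\theta^+\cap S_\theta^-$, the outgoing bearing is thus within $\lambda$ of $2\theta$. By Lemma 3.2 it is also within $\lambda$ of $0$ or of $4\theta$, which is impossible since $\theta>\lambda$. So all these half-rays are of the first kind. Two of their bearings differ by $2\theta$, and $(*)$ follows.

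*There is a half-ray of the second kind.* Otherwise all the loops are of type I. Let $\theta_{\max}$ be the supremum of $|\theta|$ on $S^\pm$. If $S_\theta\ne\emptyset$, then (a) or (b) gives two bearings that differ by $2\theta$ or by $4\theta$. In both cases this difference is at most $\pi$ in modulus. Lemma 3.2 yields
$$2\theta_{\max}\le4C\varepsilon\,\theta_{\max},\tag{3.7}$$
so $\theta_{\max}=0$ for small $\varepsilon$. Then $S_0=\{0\}$, which contradicts property 2 of Proposition 2.4.

*There is an infinite ray at the Brewster angle.* After reversal, $S^+$ contains a half-ray of the second kind, with angle $\theta\ge\kappa/5$. By $(*)$, alternative (b) holds at $\theta$. Thus
$$\theta=\theta_B(c),\qquad c=\cot\theta\le5/\kappa .$$

It follows that (a) holds at no angle $\theta'$. Indeed, $(*)$ would give $S_{\theta'}\subset[-2\lambda,2\lambda]$ and $c|\sin\theta'|\le1/20$, contrary to property 2. So (b) holds whenever $S_{\theta'}\neq\emptyset$.

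Our half-ray begins a loop of type II. This loop ends with a half-ray of $S^-$ of the first kind, whose angle is $\theta'=\pm\theta$. By (b), the half-ray obtained from it by transmission through the disc lies in $S^+$. Its bearing is within $\lambda$ of $4\theta'$, so it is of the second kind. Since it is outgoing, $\theta'=\theta$.

By induction we obtain an infinite ray that visits $y_1(\varphi_k)$, the disc, $y(\alpha_k)$, $y_1(\varphi_{k+1})$, and so on. It always crosses the disc with the angle $\theta$.

*This ray converges to a periodic one.* Put $\omega^k=\omega(\varphi_k,\theta)$. The law of reflection and the momentum of the outgoing half-ray give
$$2\varphi_{k+1}-\omega^{k+1}=2\alpha_k-\omega^k-4\theta-\pi,\tag{3.8}$$
$$\omega^k+4\theta=\arg y(\alpha_k)+\arcsin\frac{\varepsilon\sin\theta}{|y(\alpha_k)|}.\tag{3.9}$$

As a function of $\alpha_k$, the right side of (3.9) is $C^1$-close to $\omega_2$. Hence $|\alpha_{k+1}-\alpha_k|\le L|\omega^{k+1}-\omega^k|$, where $L$ depends only on $b_2$. By (3.1) and (3.3), we have $|\partial_\varphi\omega|\le\eta$, with $\eta$ as small as we wish. Subtracting two consecutive instances of (3.8) gives
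$$(2-\eta)|\varphi_{k+2}-\varphi_{k+1}|\le(2L+1)\,\eta\,|\varphi_{k+1}-\varphi_k| .$$

Taking $\eta<1/(2L+2)$, we see that $(\alpha_k,\varphi_k)$ converges to some $(\alpha,\varphi)$, with $\alpha\in[\pi/2,\alpha_+]$. In the limit, (3.8) becomes (3.4) and the ray closes up. So (3.5) holds.

Since $\varphi=\varphi_*(\alpha)+O(\varepsilon)$, we have $\theta=\theta_*(\alpha)+O(\varepsilon)$. The first equation in (3.5) and the uniqueness of $\Theta$ then give $\theta=\vartheta(\alpha)$. Comparing the second equation with (3.6) gives $g(\theta)=0$. Therefore $c\in K$, and $\mathcal N=K$.

*The billiard in $\Omega_1$.* Consider finally a complete billiard trajectory of $\Omega_1$ that avoids $\Gamma$. The quantity $(x-x_0)\cdot\dot x$ grows at unit rate along chords and does not decrease at reflections on $\Sigma$. The trajectory must therefore touch the disc, and by Lemma 3.1 it is a succession of loops.

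Its half-rays satisfy (a) at every contact with the disc. The proofs of $(*)$ and (3.7) then show that all its loops are of type I, with zero angles and bearings. So it runs along the horizontal segment from $(\varepsilon,0)$ to $y_1(0)$. This completes the proof of Theorem 1.2. $\square$

## 4 Observability always holds when the two speeds are close

We prove Theorem 1.3. The inclusion need no longer be a disc.

**Proof.** Suppose that $\mathcal N$ accumulates at $1$. Lemma 2.1 and a diagonal argument give a sequence satisfying (2.1), with $c=c(h)\to1$. It suffices to show that $f_\infty=0$, because (2.2) with $X=x-x_0$ then gives $1\le o(1)$.

In the limit $Z_1=Z_2$. By Lemma 2.2, $\nu_1^\pm=\nu_2^\pm$ on the interface for $|p|<1$. Every line that meets the open convex set $\Omega_2$ crosses its boundary transversally. Hence the part of $\mu$ carried by these lines is invariant across the interface, and its contribution $Q'$ to $Q_\infty$ is divergence free in $\Omega$.

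The remainder $Q''=Q_\infty-Q'$ is positive semidefinite and vanishes in $\Omega_2$. In $\Omega_1$ it equals $\int\xi\otimes\xi\,\mu''(\cdot,d\xi)$, where $\mu''$ is the part of $\mu$ carried by lines that miss $\Omega_2$.

Let $d$ be the signed distance to $\partial\Omega_2$, positive in $\Omega_1$. It is smooth and convex near the interface. Choose $r>0$ such that every point of $\partial\Omega_2$ is touched by a disc of radius $r$ contained in $\Omega_2$. A line through $x\in\Omega_1$ that misses $\Omega_2$ misses the disc touching at the point nearest to $x$. Its unit direction $\xi$ therefore satisfies
$$(\xi\cdot\nabla d(x))^2\le1-\frac{r^2}{(r+d(x))^2}\le\frac{2d(x)}r .\tag{4.1}$$

Let $\chi\in C_c^\infty(-1,1)$ be nonnegative and equal to $1$ near $0$. For small $\delta>0$, take $X=\chi(d/\delta)\nabla d$, so that
$$\nabla X=\delta^{-1}\chi'(d/\delta)\,\nabla d\otimes\nabla d+\chi(d/\delta)\nabla^2d .$$
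The last term is positive semidefinite. Passing to the limit in (2.2) and using (4.1), we find
$$\int df_\infty=-\int\nabla X:dQ''\le\frac{2\|\chi'\|_\infty}{r}\,\mu\big(\{0<d(x)<\delta\}\big).$$
The right side tends to $0$ with $\delta$, because $\mu$ is finite. Hence $f_\infty=0$. $\square$

## 5 Conclusion

For smooth planar configurations of positive curvature, observability from $\Gamma(x_0)$ always survives a small increase of the speed in the inclusion. Beyond that range, it can be lost on any compact set of speeds and hold at all the others, even when only a common normal is trapped in $\Omega_1$. A necessary and sufficient version of the conditions of [6] must therefore detect rays on which the reflection coefficient vanishes.

Our examples use the freedom of $C^\infty$ boundaries, both in joining the ellipses and in choosing $g$. We do not know which sets occur for analytic boundaries. We have also not determined which unbounded sets can be of the form $\mathcal N$, or whether $\mathcal N$ is always closed.
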